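# A Finite Basis Theorem for PAC Learnability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learning models are usually characterized one at a time: each new kind of feedback, noise, benchmark or guarantee receives its own combinatorial dimension and its own proof. Bressan et al. (2025a) showed that, for noiseless learning with finitely many labels, one finite family of dimensions serves all multi-objective losses at once. We prove that a finite family also serves across learning models.

We consider all distribution-free tasks over finite alphabets whose assumptions are imposed point by point and whose goals are linear in the predictor. These include agnostic, multi-objective and comparative learning, learning from noisy, partial or bandit feedback, and reliable learning under arbitrary covariate shift. For each label set we define finitely many *pattern dimensions*, built from cubes, stars and thresholds. For every class and every task, the optimal limiting risk equals the largest value of a one-round game played on a pattern of infinite dimension. Every task is therefore characterized by a maximum of pattern dimensions, and there are only finitely many types of hypothesis classes. Moreover, an implication between two such notions of learnability holds for all classes once it holds for an explicit finite list.

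**Keywords:** PAC learning, partial learnability, weak supervision, combinatorial dimensions, hypergraph containers

## 1. Introduction

Many of the main theorems of learning theory say that a class is learnable exactly when it avoids large copies of some configuration. The configuration is a cube in binary classification (Blumer et al., 1989) and a product of label pairs in multiclass classification with finitely many labels (Natarajan, 1989; Ben-David et al., 1995). In comparative learning it is a set shattered by two classes (Hu and Peale, 2023). Yet some learning problems admit no characterization of this kind (Ben-David et al., 2019). It is natural to ask when one must exist, and which configurations it can involve.

Bressan et al. (2025a) answered this question when only the loss varies. With finitely many labels and noiseless examples, the attainable multi-objective guarantees are determined by the label sets $J$ for which the class contains arbitrarily large cubes $J^d$. This information no longer suffices when the feedback varies too. Suppose that a label is a pair of bits and that examples reveal only the first. In a class $\mathcal H$, let the first bit be arbitrary and the second an unknown constant. In a class $\mathcal H'$, let the first bit be arbitrary and let the second indicate which of two fixed infinite halves of the domain contains the point. The two classes contain the same large cubes, but their optimal errors are $3/4$ and $1/2$. If predictions must be safe away from the training distribution, then even a class with no large cube can be unlearnable.

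One might expect every further change of model to bring a new obstruction. Our main result is that the list ends. We define a general notion of *task*, in which the feedback, the noise, the benchmark and the objectives are all parameters. We then give a finite family of configurations, depending only on the label set, that determines the exact limiting risk of every class in every task. For a given task, the relevant configurations are found by solving one-round games that do not involve the class.

The proof rests on the hypergraph container method. Any class, restricted to $n$ points, can be covered by polynomially many product sets, each of which is contained in the class on almost every short tuple of points. There are few enough of them to calibrate a forecast of the feedback against all of them. The forecast poses a one-round game at each point. If too many of these games have a large value, then Helly's and Ramsey's theorems extract an obstruction. The argument is self-contained apart from classical tools.

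**Organization.** Section 1.1 states the results. Section 2 proves the container lemma, and Section 3 constructs the learner. Section 4 works out particular tasks. Section 5 discusses the limits of the theorem, and Section 6 reviews related work. The lower bound and the remaining proofs are in the appendices.

### 1.1. Main results

Let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ be nonempty, with $|\mathcal Y|=k<\infty$. The learner observes *signals* from a finite set $\Sigma$ and chooses *actions* from a finite set $\mathcal A$. We write $\Delta_Z$ for the distributions on a finite set $Z$, and $e_z$ for the point mass at $z$.

A *source* $(\mu,\pi)$ produces examples $(x,s)$ by drawing $x\sim\mu$ and then $s\sim\pi_x\in\Delta_\Sigma$. To avoid measurability questions, $\mu$ has countable support. A learner maps $m$ independent examples to a randomized predictor $f:\mathcal X\to\Delta_{\mathcal A}$. A *cost vector* is an element of $[-1,1]^{\mathcal A}$. Target losses are subtracted from the costs, so the goal is always to pay at most zero.

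**Definition 1 (Task)** *A task $\mathcal T$ is any set of requirements of the following two kinds. The convex sets below may be empty.*

- *An* average requirement *is a tuple $C=(C_y)_{y\in\mathcal Y}$ of convex subsets of $\Delta_\Sigma\times[-1,1]^{\mathcal A}$. It charges $\mathbb E_{x\sim\mu}\langle f(x),v_x\rangle$ for every $h\in\mathcal H$ and every choice of vectors $v_x$ such that $(\pi_x,v_x)\in C_{h(x)}$ on the support of $\mu$.*
- *A* pointwise requirement *is a triple $(Q,y,u)$, where $Q=(Q_{y'})_{y'\in\mathcal Y}$ is a tuple of convex subsets of $\Delta_\Sigma$, $y$ is a label and $u$ is a cost vector. It charges $\langle f(x^*),u\rangle$ for every $h\in\mathcal H$ such that $\pi_x\in Q_{h(x)}$ on the support of $\mu$, and every $x^*\in\mathcal X$ with $h(x^*)=y$.*

*The risk of a learner is the supremum, over all sources and all charges, of the expected charge, with $\sup\emptyset=-1$. Let $R_m(\mathcal H,\mathcal T)$ be the infimum of the risk over learners that use $m$ examples, and let $R(\mathcal H,\mathcal T)=\inf_m R_m(\mathcal H,\mathcal T)$. The class is* $\mathcal T$-learnable *if $R(\mathcal H,\mathcal T)\le0$.*

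Nothing is lost by working in expectation. The average of $N$ independent runs of a learner is, at each point, within expected $\ell_1$ distance $\sqrt{|\mathcal A|/N}$ of its mean. This gives the usual high-probability guarantee, simultaneously for all average charges and for all charges at any fixed $x^*$.

Here are some tasks. A loss $w(a,y)\in[0,1]$ is extended bilinearly to distributions.

- *Multi-objective learning.* The $(\boldsymbol w,\boldsymbol z)$-learning problem of Bressan et al. (2025a) has one requirement per objective, with $C_y=\{(e_y,\,w_i(\cdot,y)-z_i)\}$.
- *Noise and weak supervision.* Replace $e_y$ by any convex set of signal laws. This covers fixed channels, Massart noise, coarse labels and candidate sets. An unknown channel is described by one requirement per candidate channel. For bandit feedback, the signal is a uniformly random guess together with its answer. Adaptive guesses can be simulated from these by rejection sampling.
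- *Benchmarks.* Agnostic learning has $C_y=\{(\sigma,\,w(\cdot,\sigma)-w(y,\sigma)):\sigma\in\Delta_\Sigma\}$. Letting $\mathcal H$ be a product of two classes gives comparative and multi-group learning in the same way.
- *Arbitrary shift.* A pointwise requirement holds under every test distribution. Reliable learning (Rivest and Sloan, 1988) restricts abstentions on average and mistakes pointwise. Learning from positive examples (Natarajan, 1987) restricts false negatives on average and false positives pointwise.

We now define the dimensions. For a sequence $\mathbf x=(x_1,\dots,x_d)$, with repetitions allowed, let $\mathcal H_{|\mathbf x}=\{(h(x_1),\dots,h(x_d)):h\in\mathcal H\}$.

**Definition 2 (Pattern dimension)** *A* row *is a triple $(J^-,J^0,J^+)$ of nonempty subsets of $\mathcal Y$. The sequence $\mathbf x$ shatters this row at position $i$ if*
$$(J^-)^{i-1}\times J^0\times(J^+)^{d-i}\subseteq\mathcal H_{|\mathbf x}.$$
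*A* pattern *$\mathcal P$ is a set of rows, marked as either* free *or* rooted. *A sequence shatters a free pattern if it shatters each row at every position. It shatters a rooted pattern if it shatters each row at position 1. The dimension $d_{\mathcal P}(\mathcal H)$ is the supremum of the lengths of the sequences that shatter $\mathcal P$.*

There are at most $2^{8^k}$ patterns. In a free pattern, the row $(J,J,J)$ describes a $J$-cube, the row $(\{0\},\{1\},\{0\})$ a star, and the row $(\{0\},\{1\},\{1\})$ a family of thresholds. All rows must be shattered on the same points, though by different hypotheses. We identify a family $\mathcal F$ of nonempty label sets with the free pattern $\{(J,J,J):J\in\mathcal F\}$ and call it a *cube pattern*.

Write $C(J)=\operatorname{conv}\bigcup_{y\in J}C_y$ and $Q(J)=\operatorname{conv}\bigcup_{y\in J}Q_y$. Say that $\sigma$ is *$\gamma$-close* to a set if some member of the set is within $\ell_1$ distance $\gamma$ of $\sigma$.

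**Definition 3 (Value of a pattern)** *Fix a task. For $\sigma\in\Delta_\Sigma$ and $\gamma\ge0$, let $W_\gamma(\mathcal P,\sigma)$ consist of the following cost vectors:*

1. *if $\mathcal P$ is free, every $v$ such that $(\sigma',v)\in C(J)$ for an average requirement $C$, a row $(J,J,J)\in\mathcal P$ and a law $\sigma'$ with $\|\sigma'-\sigma\|_1\le\gamma$;*
2. *the vector $u$ of every pointwise requirement $(Q,y,u)$ such that, for some row of $\mathcal P$, we have $y\in J^0$ and $\sigma$ is $\gamma$-close to both $Q(J^-)$ and $Q(J^+)$.*

*Set*
$$\mathrm V_\gamma(\mathcal P)=\sup_{\sigma\in\Delta_\Sigma}\ \min_{p\in\Delta_{\mathcal A}}\ \sup_{v\in W_\gamma(\mathcal P,\sigma)}\langle p,v\rangle,\qquad \mathrm V(\mathcal P)=\inf_{\gamma>0}\mathrm V_\gamma(\mathcal P).$$

In this game the adversary announces a signal law and the learner chooses a die. The adversary then picks the most expensive explanation of that law which the pattern supports. The tolerance $\gamma$ accounts for laws that are too close to tell apart. For a finite task with compact sets, $\mathrm V=\mathrm V_0$ (Appendix D).

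**Theorem 4 (Finite basis theorem)** *For every class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ and every task $\mathcal T$,*
$$R(\mathcal H,\mathcal T)=\max\{\mathrm V(\mathcal P):d_{\mathcal P}(\mathcal H)=\infty\}.$$
*In particular, $\mathcal H$ is $\mathcal T$-learnable if and only if*
$$d_{\mathcal T}(\mathcal H):=\max\{d_{\mathcal P}(\mathcal H):\mathrm V(\mathcal P)>0\}<\infty,$$
*where an empty maximum is zero.*

The class enters this formula only through the set of its infinite patterns. The task enters only through the values of the patterns. Hence the classes over $\mathcal Y$ fall into finitely many types, and two classes of the same type have the same limiting risk in every task, whatever its signals and actions.

Call a task *average* if it has no pointwise requirements. For such a task only cube patterns matter, and the dimension also controls the sample size.

**Theorem 5 (Sample complexity)** *Let $\mathcal T$ be an average task, suppose $d=d_{\mathcal T}(\mathcal H)<\infty$, and let $m(\epsilon)=\min\{m:R_m(\mathcal H,\mathcal T)\le\epsilon\}$. There are constants $\epsilon_0(\mathcal T)>0$ and $c(\mathcal T,\epsilon)$, independent of $\mathcal H$, such that for all $0<\epsilon\le\epsilon_0$,*
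$$\sqrt{\epsilon_0 d}-1\le m(\epsilon)\le c(\mathcal T,\epsilon)\,(d+1).$$
*Neither exponent of $d$ can be improved in general.*

Every cube pattern is the obstruction of some task.

**Theorem 6 (Completeness)** *For every nonempty cube pattern $\mathcal F$ there is a finite average task whose learnable classes are exactly those with $d_{\mathcal F}(\mathcal H)<\infty$. Hence two classes are learnable in the same average tasks if and only if they have the same cube patterns of infinite dimension.*

Finally, comparisons between learning models reduce to finitely many examples. For a nonempty pattern $\mathcal P$, let $\mathcal H_{\mathcal P}\subseteq\mathcal Y^{\mathbb N}$ be the union of the sets $(J^-)^{i-1}\times J^0\times J^+\times J^+\times\cdots$ over its rows. Here $i$ ranges over all positive integers if $\mathcal P$ is free, and $i=1$ if it is rooted.

**Corollary 7 (Test classes)** *If $\mathcal T$-learnability implies $\mathcal T'$-learnability for each class $\mathcal H_{\mathcal P}$, then it does so for every class over $\mathcal Y$. For fixed $\mathcal Y$, this implication is decidable for finite tasks given by rational polytopes and rational cost vectors.*

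## 2. Containers for Hypothesis Classes

A *box* is a map $g$ from $[n]$ to the nonempty subsets of $\mathcal Y$. It contains $h\in\mathcal Y^n$ if $h_j\in g(j)$ for every $j$. Given $H\subseteq\mathcal Y^n$, a tuple $\mathbf j\in[n]^r$ is *full* for $g$ if
$$g(j_1)\times\cdots\times g(j_r)\subseteq H_{|\mathbf j}.$$

A class can always be covered by one large box, or by many boxes that lie inside it. The next lemma gives few boxes that lie inside it locally. It makes no assumption on the class.

**Lemma 8 (Containers)** *For all $k,\ell\ge1$ and $\tau\in(0,1)$ there is $c$ with the following property. For every $n\ge2$ and $H\subseteq\mathcal Y^n$, there is a family $\mathcal G$ of at most $n^c$ boxes such that:*

1. *every $h\in H$ is contained in a box of $\mathcal G$;*
2. *for every $g\in\mathcal G$ and $r\le\ell$, all but at most $\tau n^r$ tuples in $[n]^r$ are full for $g$.*

This is the dense case of the container theorem of Balogh et al. (2015) and Saxton and Thomason (2015), applied to the hypergraph of unrealizable samples. The dense case has a short proof, which we include.

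**Proof** We first prove a statement about hypergraphs. For all $\ell\ge1$ and $\theta\in(0,1)$ there is $c$ such that the following holds whenever $|\Omega|=N\ge2$ and $E\subseteq\Omega^\ell$. There are at most $N^c$ sets $K\subseteq\Omega$, each with $|E\cap K^\ell|\le\theta N^\ell$, such that every $I$ with $E\cap I^\ell=\emptyset$ lies in one of them.

We use induction on $\ell$. For $\ell=1$ take $K=\Omega\setminus E$. For $\ell\ge2$, put $E_\omega=\{e\in\Omega^{\ell-1}:(\omega,e)\in E\}$, and let $\mathcal K_\omega$ be the family given by induction for $E_\omega$ with parameter $\theta/2$.

Given $I$, start with $K=\Omega$. Suppose some $\omega\in I$ has $|E_\omega\cap K^{\ell-1}|>\theta N^{\ell-1}$. Since $E_\omega\cap I^{\ell-1}=\emptyset$, some $K'\in\mathcal K_\omega$ contains $I$. Replace $K$ by $K\cap K'$ and repeat. Each step destroys more than $\theta N^{\ell-1}/2$ tuples, and an element occurs in at most $\ell N^{\ell-2}$ tuples. Each step therefore removes more than $\theta N/(2\ell)$ elements, so there are at most $2\ell/\theta$ steps. At the end, output
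$$K^*=\{\omega\in K:|E_\omega\cap K^{\ell-1}|\le\theta N^{\ell-1}\}.$$
This set contains $I$ and satisfies $|E\cap (K^*)^\ell|\le\theta N^\ell$. It is determined by at most $2\ell/\theta$ members of $\bigcup_\omega\mathcal K_\omega$, so the number of possible outputs is polynomial in $N$. This completes the induction.

Now take $\Omega=[n]\times\mathcal Y$ and $\theta=\tau/k^\ell$. Let $E$ consist of the tuples $((j_1,y_1),\dots,(j_\ell,y_\ell))$ with which no $h\in H$ agrees. The graph of each $h\in H$ spans no tuple of $E$. For each set $K$ containing such a graph, put $g(j)=\{y:(j,y)\in K\}$. Distinct $\ell$-tuples that are not full give distinct elements of $E\cap K^\ell$, so there are at most $\tau n^\ell$ of them. Every extension of a tuple that is not full is also not full, which gives the bound for $r<\ell$. ■

## 3. A Learner for Every Task

This section proves the upper bound in Theorem 4. The matching lower bound is Lemma 15 in Appendix B.

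The statistical ingredient is a form of multicalibration (Hébert-Johnson et al., 2018) in which the test sets may depend on the forecast, as in Dwork et al. (2021). Appendix A gives the proof.

**Lemma 9 (Calibration)** *For all $\epsilon,\gamma,\beta\in(0,1)$ there are $\kappa>0$ and $n_0$, depending also on $|\Sigma|$, with the following property. Let $n\ge n_0$ and let $\Gamma$ be a finite $\gamma/4$-net of $\Delta_\Sigma$ in $\ell_1$. To each* forecast *$\phi:[n]\to\Gamma$ assign a family $\mathcal B(\phi)$ of at most $e^{\kappa n}$ subsets of $[n]$, on each of which $\phi$ is constant.*

*Suppose signals $s_j\sim\pi_j$ are drawn independently, and each is revealed independently with probability $\epsilon$. There is a procedure that sees only the revealed signals and their indices and, for all $\pi_1,\dots,\pi_n$, with probability at least $1-\epsilon$ returns a forecast $\phi$ satisfying*
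$$\Big\|\phi(B)-\frac1{|B|}\sum_{j\in B}\pi_j\Big\|_1\le\frac\gamma2\quad\text{for all }B\in\mathcal B(\phi)\text{ with }|B|\ge\beta n,\tag{1}$$
*where $\phi(B)$ is the value of $\phi$ on $B$.*

**Theorem 10 (From patterns to learners)** *Let $z=\max\{\mathrm V(\mathcal P):d_{\mathcal P}(\mathcal H)=\infty\}$. For every $\epsilon\in(0,1)$ there is $n$ such that $R_{n-1}(\mathcal H,\mathcal T)\le z+12\epsilon$.*

**Proof** The empty pattern has infinite dimension, so $z$ is defined and $z\ge-1$. Call a set of cost vectors *feasible* if some $p\in\Delta_{\mathcal A}$ has $\langle p,v\rangle\le z+\epsilon$ for all its members $v$. Let $A=|\mathcal A|$. By Helly's theorem for compact convex subsets of $\Delta_{\mathcal A}$, every infeasible set has an infeasible subset of size at most $A$.

**The constants.** There are finitely many patterns. We can therefore choose $\gamma\in(0,1)$ such that $\mathrm V_\gamma\le\mathrm V+\epsilon$ on all of them, and an integer $d\ge3$ larger than every finite $d_{\mathcal P}(\mathcal H)$. Then
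$$\text{if a sequence of length }d\text{ shatters }\mathcal P,\text{ every set }W_\gamma(\mathcal P,\sigma)\text{ is feasible.}\tag{2}$$

Fix a finite $\gamma/4$-net $\Gamma$ of $\Delta_\Sigma$ and a finite $\epsilon$-net $\Lambda$ of $\Delta_{\mathcal A}$, both in $\ell_1$. Let $T=\lceil2^k/\epsilon\rceil$ and $c_0=|\Gamma|(A+1)2^{k(T+2A)}$. By Ramsey's theorem, choose $\ell$ such that, whenever the elements of $[\ell]$ and the pairs in $[\ell]$ are each colored with $c_0$ colors, both colorings are constant on some $d$-element set. Put
$$\rho=\frac{\epsilon}{3A\ell^2},\qquad\tau=\frac{\epsilon^\ell}{3(T+A\ell)},\qquad M=2^k|\Gamma||\Lambda|,\qquad\beta=\frac\rho M.$$
The integer $n$ is chosen last.

**The containers.** Given points $x_1,\dots,x_n$, let $H\subseteq\mathcal Y^n$ be the restriction of $\mathcal H$ to them, and let $H_{i,y}=\{h\in H:h_i=y\}$. Apply Lemma 8 with parameters $\ell,\tau$ to obtain a family $\mathcal G$ for $H$ and a family $\mathcal G_{i,y}$ for each $H_{i,y}$. For a box of $\mathcal G_{i,y}$, fullness always refers to $H_{i,y}$.

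We attach a cube pattern $\mathcal F(j)$ to each index $j$. Start with all of them empty. While some $g\in\mathcal G$ has $g(j)\notin\mathcal F(j)$ at more than $\epsilon n$ indices, select $g$ and add $g(j)$ to $\mathcal F(j)$ for every $j$. Since $\sum_j|\mathcal F(j)|\le2^kn$, at most $T$ boxes are selected. At the end,
$$\text{every }g\in\mathcal G\text{ has }g(j)\in\mathcal F(j)\text{ for all but at most }\epsilon n\text{ indices }j.\tag{3}$$

**From a forecast to actions.** Fix any forecast $\phi$. Call a pointwise requirement $(Q,y,u)$ *live at $i$* if there is $g\in\mathcal G_{i,y}$ such that $\phi(j)$ is $\gamma$-close to $Q(g(j))$ for all but at most $\rho n$ indices $j$. We call $g$ a *witness*. Let $U(i)$ be the set of cost vectors of the requirements live at $i$, and let $W(i)=W_\gamma(\mathcal F(i),\phi(i))$. Call $i$ *regular* if $U(i)\cup W(i)$ is feasible.

**Claim 11** *For every forecast, each $U(i)$ is feasible, and all but at most $\epsilon n$ indices are regular.*

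*Proof of the first assertion.* By Helly's theorem it suffices to consider at most $A$ requirements $(Q^b,y^b,u^b)$ live at $i$, with witnesses $g^b$. Draw $j_1,\dots,j_\ell$ independently and uniformly from $[n]$. With probability at least $1-A(\tau+\ell\rho)>0$, the tuple is full for every $g^b$, and $\phi(j_t)$ is $\gamma$-close to $Q^b(g^b(j_t))$ for all $b,t$. Fix such a tuple.

By the choice of $\ell$, there are $d-1$ positions $t$ at which $\phi(j_t)$ has a common value $\sigma$ and each $g^b(j_t)$ has a common value $J^b$. By fullness, $x_i$ followed by these $d-1$ points shatters the rooted pattern $\mathcal P$ with rows $(J^b,\{y^b\},J^b)$. Every $u^b$ lies in $W_\gamma(\mathcal P,\sigma)$, so (2) gives feasibility.

*Proof of the second assertion.* Suppose the set $I$ of irregular indices has more than $\epsilon n$ elements. For each $i\in I$, Helly's theorem gives a list of at most $A$ live requirements $(Q^{i,b},y^{i,b},u^{i,b})$, possibly empty, such that $W(i)\cup\{u^{i,b}\}_b$ is infeasible. Fix witnesses $g^{i,b}$. Draw $j_1,\dots,j_\ell$ independently and uniformly from $I$, and consider three events.

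(a) The tuple is full for every selected box.

(b) For all $t,b$, the tuple with position $t$ deleted is full for $g^{j_t,b}$.

(c) For all $t\ne t'$ and all $b$, the law $\phi(j_{t'})$ is $\gamma$-close to $Q^{j_t,b}\big(g^{j_t,b}(j_{t'})\big)$.

Event (a) fails with probability at most $T\tau\epsilon^{-\ell}$. Conditioning on $j_t$ shows that (b) fails with probability at most $A\ell\tau\epsilon^{-\ell}$, and (c) with probability at most $A\ell^2\rho/\epsilon$. These bounds sum to $2/3$, so some tuple satisfies all three events.

Color each position $t$ by $\phi(j_t)$, the values of the selected boxes at $j_t$, and the list $(y^{j_t,b})_b$. Color each pair $t<t'$ by the two lists
$$\big(g^{j_t,b}(j_{t'})\big)_b\quad\text{and}\quad\big(g^{j_{t'},b}(j_t)\big)_b.$$
Each coloring uses at most $c_0$ colors, so both are constant on some $d$ positions. On these positions the forecast has a common value $\sigma$, the attached cube pattern a common value $\mathcal F$, and the label list a common value $(y^b)_b$. Moreover, there are sets $J^{b,-},J^{b,+}$ such that the $b$-th witness of each position equals $J^{b,-}$ at all earlier positions and $J^{b,+}$ at all later ones.

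By (a) and (b), these $d$ points shatter the free pattern
$$\mathcal P=\mathcal F\cup\{(J^{b,-},\{y^b\},J^{b,+})\}_b.$$
Let $i$ be the index at a position that is neither first nor last. By (c), $\sigma$ is $\gamma$-close to both $Q^{i,b}(J^{b,-})$ and $Q^{i,b}(J^{b,+})$ for every $b$. Hence $W(i)\cup\{u^{i,b}\}_b\subseteq W_\gamma(\mathcal P,\sigma)$. This contradicts (2) and proves the claim.

By the claim and rounding to $\Lambda$, we can choose $p_\phi(i)\in\Lambda$ such that
$$\langle p_\phi(i),v\rangle\le z+2\epsilon\quad\text{for all }v\in U(i),\text{ and also for all }v\in W(i)\text{ if }i\text{ is regular.}\tag{4}$$
We make all these choices as fixed functions of $H$ and $\phi$.

**The learner.** The *cells* of a box $g$ are the level sets of $j\mapsto(g(j),\phi(j),p_\phi(j))$. A box has at most $M$ cells. Call a cell *large* if it has at least $\beta n$ elements. The other cells of a box cover at most $\rho n$ indices.

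Let $\mathcal B(\phi)$ consist of the cells of all boxes in $\mathcal G$ and in the families $\mathcal G_{i,y}$. Then $|\mathcal B(\phi)|\le M(kn+1)n^c$, with $c$ independent of $n$. Choose $n$ large enough that Lemma 9 applies and $\beta n\ge4/\gamma$.

Given $n-1$ examples and a test point, the learner inserts the test point at a uniformly random position $i$. It marks each of the $n$ positions independently with probability $\epsilon$. If $i$ is marked, it takes an arbitrary action. Otherwise it runs the procedure of Lemma 9 on the marked signals, obtains $\phi$, and plays $p_\phi(i)$. The predictor $f$ is the average over this internal randomness.

For the analysis, imagine that a signal is also drawn at position $i$, so that $\phi$ is always defined. The learner plays $p_\phi(i)$ except with probability $\epsilon$, and (1) holds except with probability $\epsilon$. Since all costs and $z$ lie in $[-1,1]$, these two exceptions add at most $4\epsilon$ to the bounds below.

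**Average charges.** Fix a source, a requirement $C$, a hypothesis $h$ and vectors $v_x$ as in Definition 1. The test point is drawn from $\mu$, so $i$ is independent of the points, signals and marks. It therefore suffices to bound $\frac1n\sum_j\langle p_\phi(j),v_{x_j}\rangle$ when (1) holds.

Let $g\in\mathcal G$ contain the restriction of $h$. Consider a large cell $B$ of $g$, with values $(J,\sigma,p)$, which contains a regular index $j$ such that $J\in\mathcal F(j)$. The average of the pairs $(\pi_{x_t},v_{x_t})$ over $t\in B$ lies in $C(J)$. By (1), its first component is within $\gamma$ of $\sigma$. Its second component $\bar v$ therefore belongs to $W(j)$, and (4) gives $\langle p,\bar v\rangle\le z+2\epsilon$.

By (3) and Claim 11, the remaining cells cover at most $(\rho+2\epsilon)n\le3\epsilon n$ indices. The average cost is thus at most $z+8\epsilon$, and the expected charge is at most $z+12\epsilon$.

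**Pointwise charges.** Fix a source, a requirement $(Q,y,u)$, a hypothesis $h$ and a point $x^*$ as in Definition 1. Now $x_i=x^*$, and we give the imagined signal an arbitrary fixed law. Let $g\in\mathcal G_{i,y}$ contain the restriction of $h$, and suppose (1) holds.

Consider a large cell $B$ of $g$, on which $g$ equals $J$. The average signal law over $B\setminus\{i\}$ belongs to $Q(J)$. It is within $2/|B|\le\gamma/2$ of the average over $B$. By (1), $\phi(B)$ is $\gamma$-close to $Q(J)$. The large cells cover all but $\rho n$ indices, so the requirement is live at $i$. By (4), $\langle p_\phi(i),u\rangle\le z+2\epsilon$, and the expected charge is at most $z+6\epsilon$. ■

## 4. Particular Tasks

To apply Theorem 4, one only has to write out the game. The tasks in this section are finite average tasks with compact sets, so we use cube patterns and $\gamma=0$.

For noiseless $(\boldsymbol w,\boldsymbol z)$-learning, $W_0(\mathcal F,\sigma)$ equals $\{w_i(\cdot,\sigma)-z_i\}_i$ if $\sigma$ is supported on a member of $\mathcal F$, and is empty otherwise. Hence $\mathrm V(\mathcal F)=\max_{J\in\mathcal F}\mathrm V(\{J\})$. The condition $\mathrm V(\{J\})\le0$ is $J$-dice attainability, so we recover the characterization of Bressan et al. (2025a). Its agnostic counterpart involves several cubes at once.

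**Corollary 12 (Agnostic Pareto frontier)** *Let $w_1,\dots,w_r$ be losses and let $\boldsymbol z\in[0,1]^r$. Consider the goal of achieving*
$$L^{w_i}_{\mathcal D}(f)\le\inf_{h\in\mathcal H}L^{w_i}_{\mathcal D}(h)+z_i+\epsilon\qquad(i=1,\dots,r)$$
*under every distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, where $L^w_{\mathcal D}$ denotes expected loss. It is attainable for every $\epsilon>0$ if and only if every $\mathcal F$ with $d_{\mathcal F}(\mathcal H)=\infty$ satisfies*
$$\forall\sigma\ \exists p\ \forall i\ \forall J\in\mathcal F:\qquad w_i(p,\sigma)\le z_i+\sum_s\sigma(s)\min_{y\in J}w_i(y,s).$$

**Proof** Take $C^i_y=\{(\sigma,\frac12[w_i(\cdot,\sigma)-w_i(y,\sigma)-z_i]):\sigma\in\Delta_{\mathcal Y}\}$. A point of $C^i(J)$ corresponds to a joint law of a label in $J$ and a signal. For a fixed signal law, the cost is largest when each $s$ is paired with a label that minimizes $w_i(y,s)$. ■

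Next consider agnostic learning from demonstrations (Hanneke et al., 2026). Each point comes with a random nonempty set $Z\subseteq\mathcal A$ of correct answers, and the learner sees one element of $Z$. Labels are subsets of $\mathcal A$, with $\emptyset$ standing for an undefined value. The goal is
$$\mathbb P[f(x)\notin Z]\le\inf_{h\in\mathcal H}\mathbb P[h(x)\ne Z]+\epsilon.$$
Hanneke et al. characterize this problem for deterministic predictors and countably many answers, under a nondegeneracy assumption on the class. For randomized predictors and finitely many answers, we obtain a characterization for all classes.

**Corollary 13 (Agnostic demonstrations)** *This goal is attainable for every $\epsilon>0$ if and only if every $\mathcal F$ with $d_{\mathcal F}(\mathcal H)=\infty$ satisfies*
$$\forall\sigma\ \exists p\ \forall J\in\mathcal F:\qquad\sum_{s\in\bigcup J}\sigma(s)\max_{y\in J:\,s\in y}\big(1-p(y)\big)\le\sum_{s\notin\bigcup J}\sigma(s)\,p(s).$$

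**Proof** Let $C_y$ be the convex hull of the pairs $(e_s,\ \mathbb I\{\cdot\notin Z\}-\mathbb I\{Z\ne y\})$ with $s\in Z$. Against $p$, such a pair costs $\mathbb I\{Z=y\}-p(Z)$. Maximize over $y\in J$ and $Z\ni s$. If $s\in\bigcup J$, the maximum is attained at some $Z=y$. Otherwise it is attained at $Z=\{s\}$. ■

For classes that are PAC learnable in the ordinary sense, the domain plays no role in any average task.

**Corollary 14 (One-point principle)** *If $\mathcal H$ has finite Natarajan dimension and $\mathcal T$ is an average task, then*
$$R(\mathcal H,\mathcal T)=\max_{x\in\mathcal X}R(\mathcal H_{|\{x\}},\mathcal T).$$

**Proof** If a member of $\mathcal F$ has at least two labels, then $d_{\mathcal F}$ is at most the Natarajan dimension. A family of singletons has infinite dimension exactly when all its labels occur at one point, since points may repeat. Apply Theorem 4 to both sides. ■

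As an example, suppose an $\eta$ fraction of the source is replaced by an arbitrary distribution. Let $C_y$ be the convex hull of the clean pair $(e_y,\mathbb I\{\cdot\ne y\})$ and the corrupt pairs $(e_s,-\frac12\mathbf 1)$. The one-point game asks for $p$ with $\sigma(y)(1-p(y))\le(1-\sigma(y))/2$ for all $y$. Such a $p$ exists if
$$\sum_{y:\,\sigma(y)>0}\Big(\frac32-\frac1{2\sigma(y)}\Big)_+\le1.$$
If $t$ terms are positive, Cauchy–Schwarz bounds this sum by $(3t-t^2)/2\le1$. Thus error $\frac{\eta}{2(1-\eta)}+\epsilon$ on the clean distribution is attainable. This recovers the optimal constant of Blanc (2026), for oblivious corruptions and any finite number of labels.

## 5. Discussion and Open Problems

**Dimensions that never occur.** No task on binary classes is characterized by the Littlestone dimension. To see this, let $\mathcal H$ be the class of nondecreasing binary functions on $\mathbb N$. In a free pattern of infinite dimension, each row has singleton sets $J^\pm$ and satisfies $J^0\subseteq J^-\cup J^+$. The value of this pattern is therefore at most that of $\{\{0\},\{1\}\}$. In a rooted pattern of infinite dimension, each $J^+$ is a singleton, so the pattern is shattered by sequences of the form $x_1,x_2,x_2,\dots,x_2$. By Theorem 4, $\mathcal H$ has the same limiting risk in every task as its restriction to two points.

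**Global assumptions.** Theorem 4 fails if assumptions may refer to the distribution as a whole. Let $\mathcal H_N$ consist of the indicators of singletons in $[N]$, and suppose signals carry no information. For $t\ge2$, consider the following goal, up to additive error $\epsilon$. The learner must predict 1 on mass at most $1-1/t$, and must predict 1 wherever $h=1$ for each $h$ with $\mu(h=1)=1/t$.

If $N<t$, it suffices to estimate the masses and predict 1 on the points of mass close to $1/t$. If $N\ge t$, the uniform distribution on $t$ points makes the goal impossible for small $\epsilon$. These goals distinguish infinitely many classes, which no finite list of finiteness conditions can do.

**Infinite label sets.** Suppose only $\Sigma$ and $\mathcal A$ are finite, and $\mathcal T$ is a finite average task. For $\theta>0$, partition $\mathcal Y$ into finitely many parts such that, for each requirement, the sets $C_y$ within a part are all empty or are at $\ell_1$ Hausdorff distance less than $\theta$. Merge the labels in each part and take convex hulls, obtaining $\mathcal H_\theta$ and $\mathcal T_\theta$. Moving each pair $(\pi_x,v_x)$ by at most $\theta$ changes an expected charge by at most $(m+1)\theta$. Hence
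$$R_m(\mathcal H,\mathcal T)\le R_m(\mathcal H_\theta,\mathcal T_\theta)\le R_m(\mathcal H,\mathcal T)+(m+1)\theta.$$
It follows that $R(\mathcal H,\mathcal T)=\lim_{\theta\to0}R(\mathcal H_\theta,\mathcal T_\theta)$, so Theorem 4 gives a scale-sensitive characterization. Infinite signal sets behave differently, already in multiclass classification (Brukhim et al., 2022).

**Open problems.** Our learner is not computationally efficient, and its sample bound in the presence of pointwise requirements is very large. We do not know the true dependence on $d_{\mathcal T}$ for such tasks. The dependence on $\epsilon$ in Theorem 5 is also unresolved. No single exponent can work for all tasks, by the lower bounds of Hanneke et al. (2026), and it would be interesting to read the exponent from the game. Finally, is there a finite basis theorem for online learning, with trees in place of sequences?

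## 6. Further Related Work

The closest work is Bressan et al. (2025a), from which we take the idea of pairing a finite family of dimensions with games against dice. Dice attainability was introduced by Bressan et al. (2025b). With partial feedback, the order of quantifiers in Definition 3 is that of Perchet's (2011) condition for approachability under partial monitoring.

Shattering by several hypotheses on the same points has appeared in particular tasks. Hu and Peale (2023) introduced the mutual VC dimension. Hanneke et al. (2026) characterize realizable learning from demonstrations through intersections of hypotheses. Both papers obtain much sharper sample bounds for their tasks than Theorem 5 does. Stars were studied by Hanneke and Yang (2015), and stars and chains are the unavoidable traces of large set systems (Balogh and Bollobás, 2005). Aiyer et al. (2026) determine the exact scale of agnostic learnability for the absolute loss.

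Hopkins et al. (2022) reduce many learning models to realizable learning, and Corollary 14 is close in spirit to their results. Post-processing a multicalibrated forecast is the method behind omniprediction (Gopalan et al., 2022). Blanc (2026) relates a similar method to optimal robust learning and expresses robustness through linear losses. Covers by product sets, obtained from containers, were used to count colored structures by Falgas-Ravry et al. (2019).

Tasks place no restriction on the form of the predictor. Such restrictions can rule out every characterization by a dimension of finite character (Ben-David et al., 2019, 2026).

## Appendix A. Calibration

**Proof of Lemma 9.** Put $\eta=\gamma\beta/(12|\Sigma|)$, $K=\lceil\eta^{-2}\rceil$ and $\kappa=\eta^2\epsilon^2/(K+1)$. The variable
$$\widehat\pi_j(s)=\epsilon^{-1}\,\mathbb I\{j\text{ is revealed and }s_j=s\}$$
has mean $\pi_j(s)$.

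Maintain a state $q\in(\Delta_\Sigma)^n$, with each $q_j$ initially uniform, and let $\phi_q$ be a fixed rounding of $q$ to $\Gamma$. Suppose some $B\in\mathcal B(\phi_q)$ and $s\in\Sigma$ satisfy
$$\Big|\sum_{j\in B}\big(\widehat\pi_j(s)-q_j(s)\big)\Big|>2\eta n.$$
For each $j\in B$, add $\eta$ times the sign of this sum to $q_j(s)$, and take the Euclidean projection of $q_j$ onto $\Delta_\Sigma$. Stop when no such pair exists or after $K$ updates, and return $\phi_q$.

The states reachable by at most $K$ updates, with arbitrary choices of set, signal and sign, form a family that does not depend on the data. It has at most $(1+2|\Sigma|e^{\kappa n})^K$ members. By Hoeffding's inequality and a union bound,
$$\Big|\sum_{j\in B}\big(\widehat\pi_j(s)-\pi_j(s)\big)\Big|\le\eta n$$
holds for all reachable $q$, all $B\in\mathcal B(\phi_q)$ and all $s$, except with probability at most
$$(1+2|\Sigma|e^{\kappa n})^{K+1}e^{-2\eta^2\epsilon^2n}\le(3|\Sigma|)^{K+1}e^{-\eta^2\epsilon^2n}.$$
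Choose $n_0$ so that this is at most $\epsilon$.

On this event, every update decreases $\sum_j\|q_j-\pi_j\|_2^2$ by at least $2\eta^2n-\eta^2n=\eta^2n$. The sum is initially less than $n$, so fewer than $K$ updates occur. At termination, every $B\in\mathcal B(\phi_q)$ therefore satisfies
$$\Big\|\sum_{j\in B}(\pi_j-q_j)\Big\|_1\le3|\Sigma|\eta n=\frac{\gamma\beta n}4.$$
Dividing by $|B|\ge\beta n$ and adding the rounding error $\gamma/4$ gives (1). ■

## Appendix B. Lower Bound

The following no-free-lunch argument, together with Theorem 10, proves Theorem 4.

**Lemma 15** *If $x_1,\dots,x_d$ shatters $\mathcal P$ and $d\ge2$, then $R_m(\mathcal H,\mathcal T)\ge\mathrm V(\mathcal P)-m(m+1)/d$.*

**Proof** Fix a learner, a tolerance $\gamma>0$ and a law $\sigma$. Consider the following reference experiment. Let $i$ be uniform in $[d]$ if $\mathcal P$ is free, and let $i=1$ if it is rooted. Draw $j_1,\dots,j_m$ independently and uniformly from $[d]$. Train the learner on the points $x_{j_t}$ with independent signals from $\sigma$, and put $p=\mathbb E f(x_i)$. The indices $i,j_1,\dots,j_m$ are distinct except with probability at most $m(m+1)/(2d)$.

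We show that for every $v\in W_\gamma(\mathcal P,\sigma)$, the learner's risk is at least
$$\langle p,v\rangle-m\gamma-m(m+1)/d.\tag{5}$$

Suppose first that $v$ comes from an average requirement $C$ and a row $(J,J,J)$. Then $(\sigma',v)=\sum_yq(y)(\sigma_y,v_y)$, where $q\in\Delta_J$, $\|\sigma'-\sigma\|_1\le\gamma$, and $(\sigma_y,v_y)\in C_y$ on the support of $q$. Draw $y_1,\dots,y_d$ independently from $q$, and choose $h\in\mathcal H$ with these labels. Let the source pick a uniform $j\in[d]$ and output $x_j$ with a signal from $\sigma_{y_j}$. Give $x_j$ the cost vector $v_{y_j}$.

Average over the labels. Conditionally on distinct indices, the training signals are independent with law $\sigma'$. They are also independent of the test cost vector $v_{y_i}$, whose mean is $v$. Since $\|(\sigma')^{\otimes m}-\sigma^{\otimes m}\|_1\le m\gamma$, the expected charge is at least (5). Some fixed choice of labels does at least as well.

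Suppose next that $v=u$ comes from a pointwise requirement $(Q,y,u)$ and a row $(J^-,J^0,J^+)$. Choose laws $\sigma^\pm=\sum_{y'}q^\pm(y')\sigma^\pm_{y'}$ within $\gamma$ of $\sigma$, where $q^\pm\in\Delta_{J^\pm}$ and $\sigma^\pm_{y'}\in Q_{y'}$ on the support of $q^\pm$. Given $i$, set $y_i=y$. Draw the earlier labels independently from $q^-$ and the later ones from $q^+$. Some $h\in\mathcal H$ has these labels.

Let the source pick a uniform $j\ne i$ and output $x_j$ with a signal from $\sigma^-_{y_j}$ if $j<i$, or from $\sigma^+_{y_j}$ if $j>i$. If points repeat, their signal laws still belong to $Q_{h(x)}$ by convexity. Charge the learner at $x^*=x_i$. Couple the training indices with those of the reference experiment by redrawing any index equal to $i$. Conditionally on distinct reference indices, the signals are independent, each with a law within $\gamma$ of $\sigma$. The expected charge is again at least (5), and some fixed choice of $i$ and labels does at least as well.

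Taking suprema over $v$ and $\sigma$ shows that the risk is at least $\mathrm V_\gamma(\mathcal P)-m\gamma-m(m+1)/d$. Let $\gamma\to0$. ■

## Appendix C. Sample Complexity

**Proof of Theorem 5.** Let $2\epsilon_0$ be the least positive value of a pattern, or let $\epsilon_0=1/2$ if there is none. For $d\ge2$ and $\epsilon\le\epsilon_0$, Lemma 15 gives $m(\epsilon)(m(\epsilon)+1)\ge\epsilon_0d$. This proves the lower bound, which is trivial for $d\le1$.

*Upper bound.* Run the learner of Section 3 with $z=0$, $\rho=\epsilon$ and $U(i)=\emptyset$, omitting the families $\mathcal G_{i,y}$. The constants $\gamma,M,\beta,\kappa,n_0$ now depend only on $\mathcal T$ and $\epsilon$. The analysis of average charges needs only boxes $\mathcal G$ covering $H$ and cube patterns $\mathcal F(j)$ such that:

- $M|\mathcal G|\le e^{\kappa n}$;
- condition (3) holds;
- $\mathrm V(\mathcal F(j))\le0$ for all but at most $\epsilon n$ indices.

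We construct these whenever $n\ge c\,(d+1)$, with $c$ depending only on $\mathcal T$ and $\epsilon$. Replacing $\epsilon$ by $\epsilon/12$ then gives the bound.

Fix a small $\alpha>0$. Say that $S\subseteq[n]$ is $J$-shattered by a class if the restriction of the class to $S$ contains $J^S$. For each nonempty $J$, take a maximal collection of disjoint sets of size at least $\alpha n$ that are $J$-shattered by $H$. It has at most $1/\alpha$ members. Let $Z_J$ be their union, and put $\mathcal F(j)=\{J:j\in Z_J\}$.

Suppose $\mathrm V(\mathcal F)>0$. The indices with $\mathcal F(j)=\mathcal F$ are covered by at most $\alpha^{-2^k}$ intersections, each formed by choosing one member of the collection for every $J\in\mathcal F$. Each intersection shatters $\mathcal F$, so it has at most $d$ elements. Thus the third property holds when $\epsilon n\ge2^{2^k}\alpha^{-2^k}d$.

To build the boxes we adapt the counting argument of Alon et al. (2021). Let $\operatorname{Ent}$ be the binary entropy function. By maximality, $H$ $J$-shatters at most $2^{\operatorname{Ent}(\alpha)n}$ subsets of $[n]\setminus Z_J$.

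Fix $h\in H$ and a set $J$ with $|J|\ge2$. Scan $[n]\setminus Z_J$ in increasing order, maintaining a class $G\ni h$, initially $H$. At index $j$, let $\Phi$ count the subsets of the remaining indices, including $j$, that are $J$-shattered by $G$. For $y\in J$, let $\Phi_y$ count the subsets of the later indices that are $J$-shattered by $G_y=\{h'\in G:h'_j=y\}$.

A set $S$ shattered by some $G_y$ is shattered by $G$. If $S$ is shattered by every $G_y$, then $S\cup\{j\}$ is also shattered by $G$. Since $|J|\le2(|J|-1)$, it follows that
$$\sum_{y\in J}\Phi_y\le(|J|-1)\Phi.$$
Let $a_J(j)$ be a label in $J$ that minimizes $\Phi_y$, with a fixed rule for ties. Call $j$ a *mistake* if $h_j=a_J(j)$. On a mistake replace $G$ by $G_{h_j}$, and otherwise leave it unchanged.

The count $\Phi$ never increases, is always at least 1, and is multiplied by at most $1-1/k$ at each mistake. There are therefore at most $\lambda n$ mistakes, where $\lambda=k\operatorname{Ent}(\alpha)$. For $J=\{y\}$, put $a_J\equiv y$. Its mistake set is $J$-shattered and disjoint from $Z_J$, so it has fewer than $\alpha n\le\lambda n$ elements.

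Define $g(j)=\mathcal Y$ if $j$ is a mistake for some $J$, and otherwise
$$g(j)=\mathcal Y\setminus\{a_J(j):j\notin Z_J\}.$$
This box contains $h$. If $j$ is not a mistake and $g(j)=J$, then $j\in Z_J$, since otherwise $a_J(j)\in J$ would have been removed. Hence $g(j)\in\mathcal F(j)$ outside at most $2^k\lambda n$ indices.

The mistake sets determine $g$, so there are at most $2^{2^k\operatorname{Ent}(\lambda)n}$ boxes, provided $\lambda\le1/2$. Choose $\alpha\le1/2$ so small that $2^k\lambda\le\epsilon$ and $2^k\operatorname{Ent}(\lambda)\le\kappa/2$. All three properties then hold for $n\ge c\,(d+1)$.

*Tightness.* Ordinary binary classification requires a sample size linear in $d$. For the other exponent, let $\mathcal Y=\{0,\frac12,1\}$ and let the signal be Bernoulli with mean equal to the label. The task is to predict whether the label is $\frac12$. Let $\mathcal H$ consist of $\{0,1\}^{[d]}$ and the constant function $\frac12$.

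Families of singletons have value at most zero. Every other cube pattern has dimension at most $d$, and $\{\{0,1\},\{\frac12\}\}$ has dimension $d$ and value $1/2$. Thus $d_{\mathcal T}(\mathcal H)=d$. Under any distribution on $[d]$, a sample of size $O(\sqrt d)$ repeats a point with constant probability. Predicting $\frac12$ exactly when some point has appeared with both signals therefore achieves risk $\epsilon$ with $O(\sqrt d\log(1/\epsilon))$ examples. ■

## Appendix D. Additional Claims

**Proof that $\mathrm V=\mathrm V_0$ for finite tasks with compact sets.** Clearly $\mathrm V\ge\mathrm V_0\ge-1$, so assume $\mathrm V>-1$. Take $\gamma_t\downarrow0$ and laws $\sigma_t$ that attain $\mathrm V_{\gamma_t}$ up to $1/t$. Pass to a subsequence with $\sigma_t\to\sigma$. Given any $p$, for large $t$ there is $v_t\in W_{\gamma_t}(\mathcal P,\sigma_t)$ with $\langle p,v_t\rangle\ge\mathrm V-2/t$. Along a further subsequence, these vectors come from the same row and requirement and converge to some $v$. The sets $C(J)$ and $Q(J)$ are compact, so $v\in W_0(\mathcal P,\sigma)$. Since $\langle p,v\rangle\ge\mathrm V$ and $p$ was arbitrary, $\mathrm V_0\ge\mathrm V$. ■

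**Proof of Theorem 6.** We use a joint version of the elimination problem of Bressan et al. (2025a). Let $\Sigma=\prod_{J\in\mathcal F}J$ and $\mathcal A=\{(J,y):y\in J\in\mathcal F\}$. Write $\sigma_J$ for the marginal of $\sigma$ on coordinate $J$. For each $J\in\mathcal F$, define a requirement by
$$C^J_y=\{(\sigma,e_{(J,y)}):\sigma_J=e_y\}\quad\text{for }y\in J,$$
and $C^J_y=\emptyset$ for $y\notin J$. Then $(\sigma,v)\in C^J(J')$ exactly when $\sigma_J$ is supported on $J'$ and $v=\sum_y\sigma_J(y)e_{(J,y)}$.

Let $\mathcal F'$ be a cube pattern. Suppose every member of $\mathcal F$ is contained in a member of $\mathcal F'$. For uniform $\sigma$, every action then has positive cost under one of the finitely many nonnegative vectors in $W_0(\mathcal F',\sigma)$. Hence $\mathrm V(\mathcal F')>0$.

Suppose instead that some $J\in\mathcal F$ is contained in no member of $\mathcal F'$. Given $\sigma$, play $(J,y)$ with $y\in J$ minimizing $\sigma_J(y)$. The other requirements assign this action cost zero. If $\sigma_J(y)=0$, so does $C^J$. If $\sigma_J(y)>0$, then $\sigma_J$ has support $J$, and $C^J$ contributes no vector. Hence $\mathrm V(\mathcal F')\le0$.

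Every $\mathcal F'$ of the first kind has $d_{\mathcal F'}\le d_{\mathcal F}$, and $\mathcal F$ itself is of the first kind. Thus $d_{\mathcal T}=d_{\mathcal F}$, and both assertions follow from Theorem 4. ■

**Proof of Corollary 7.** Suppose $\mathcal H$ is $\mathcal T$-learnable but not $\mathcal T'$-learnable. By Theorem 4, some nonempty pattern $\mathcal P$ has $d_{\mathcal P}(\mathcal H)=\infty$ and positive value for $\mathcal T'$. Since $d_{\mathcal P}(\mathcal H_{\mathcal P})=\infty$, the class $\mathcal H_{\mathcal P}$ is not $\mathcal T'$-learnable.

For any $d$, choose a sequence of length greater than $d$ that shatters $\mathcal P$ for $\mathcal H$. The restriction of $\mathcal H$ to its first $d$ points contains the restriction of $\mathcal H_{\mathcal P}$ to $[d]$. Every pattern of infinite dimension for $\mathcal H_{\mathcal P}$ therefore has infinite dimension for $\mathcal H$. By Theorem 4, $\mathcal H_{\mathcal P}$ is $\mathcal T$-learnable, so the implication fails on a test class.

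For fixed $\mathcal Y$, the patterns of infinite dimension in the test classes form a fixed finite table. For a finite rational polyhedral task, each condition $\mathrm V_0(\mathcal P)\le0$ is a first-order sentence over the reals, and is decidable by Tarski's theorem. These conditions and the table decide the implication. ■
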